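# A Short Proof of the Existence Theorem for Generalized Scalings

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $a\in R^n$ be strictly positive, and let $b\in R^m$ and $C\in R^{m\times n}$ be arbitrary. Rothblum (1989) proved that $a$ has a $C$-scaling solving $Cx=b$ exactly when any one of three conditions holds: the system has a strictly positive solution, a dual system of inequalities has no solution, or an associated program attains its minimum. We prove this four-way equivalence with a single compactness argument. The linear term of the objective is treated as one more coordinate, and an unbounded level set then yields a solution of the dual system directly. The proof uses no convexity, no theorem of the alternative, and no reduction to full rank. We also give self-contained proofs of Rothblum's theorems on characterization, uniqueness, and approximation.

## 1. INTRODUCTION

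In a scaling problem, the entries of a positive array are multiplied by positive factors of a prescribed form so that the result meets given linear constraints. For a vector $w$ we write $w\geqslant 0$ if its coordinates are nonnegative and $w\gg0$ if they are positive. We call $w$ *semipositive* if $w\geqslant0$ and $w\neq0$. Fix $a\in R^n$ with $a\gg0$, a vector $b\in R^m$, and a real $m\times n$ matrix $C$ with columns $c_1,\dots,c_n$. The *$C$-scalings* of $a$ are the vectors $a'$ of the form

$$a'_j=a_j\prod_{k=1}^m u_k^{C_{kj}},\qquad j=1,\dots,n, \tag{1}$$

with $u\gg0$. The *generalized scaling problem* asks for one that satisfies $Ca'=b$.

Three classical problems have this form, with $a$ listing the positive entries of a nonnegative array $A$. Let $e_i$, $f_j$, $g_k$ denote unit vectors in disjoint blocks of coordinates. If the column of $C$ belonging to $A_{ij}$ is $e_i+f_j$, one is scaling a matrix to given row and column sums, as in Sinkhorn (1964). If that column is $e_i-e_j$ and $b=0$, one is scaling a square matrix so that each row sum equals the corresponding column sum, as in Eaves, Hoffman, Rothblum, and Schneider (1985). The columns $e_i+f_j+g_k$ give three dimensional arrays with prescribed margins. Bapat and Raghavan (1989) studied the general problem when $\{x\geqslant0: Cx=b\}$ is bounded, and Rothblum (1989) and Franklin and Lorenz (1989) extended their work. Idel (2016) surveys the subject.

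The main result of Rothblum (1989) is the existence theorem, which is Theorem 2 there and below. His proof combines a theorem of the alternative, the convexity of the objective, a computation of its directions of recession, and an attainment theorem from Rockafellar (1970).

The shortest proof of the full theorem that we know from the literature has two separate parts. The first is Stiemke's (1915) theorem of the alternative, which turns the dual condition into a vector $p\gg0$ with $Cp=b$. The second turns $p$ into a scaling. That step is often called Birch's theorem; see Birch (1963) and Horn and Jackson (1972, Lemma 4B). Feinberg (1995) proves it briefly by minimizing $\sum_j(a_je^{t_j}-p_jt_j)$ over a subspace, here the row space of $C$.

We replace the two parts by one paragraph, which goes from the dual condition to a minimizer without first finding $p$. The other implications take a line or two each, and Stiemke's theorem comes out as a consequence. The saving concerns the full equivalence. For the passage from $p$ to a scaling alone, Feinberg's argument is already as short as ours.

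The tools are not new. The objective is Rothblum's, and normalizing an unbounded sequence is a standard device; see Auslender and Teboulle (2003). Obtaining theorems of the alternative by minimizing exponentials is an idea found in Rogers (1994) and in Borwein and Lewis (2000, Section 2.2), and the case $b=0$ of our argument is essentially of that kind. Related growth estimates appear in Bürgisser, Li, Nieuwboer, and Walter (2020, Section 2.1) for the logarithm of a sum of exponentials, and in Coelho (2026, Section 5.2) for a potential arising in asset pricing. What we add is an arrangement in which an arbitrary $b$ and an arbitrary rank require no extra step. From analysis we use only elementary calculus and the compactness of closed bounded subsets of Euclidean space.

## 2. CHARACTERIZATION, EXISTENCE, UNIQUENESS, AND APPROXIMATION OF SCALINGS

The data $a\gg0$, $b$, and $C$ remain fixed, and the theorems are numbered as in Rothblum (1989). His program is

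$$\text{Program I:}\qquad \min_{y\gg0}\ \sum_{j=1}^n a_j\prod_{k=1}^m y_k^{C_{kj}}-\sum_{k=1}^m b_k\log y_k .$$

For $z\in R^m$ put $x_j(z)=a_j\exp(c_j^Tz)$. The $C$-scalings of $a$ are precisely the vectors $x(z)$, with $z_k=\log u_k$ in (1). In the variables $z_k=\log y_k$, Program I reads

$$\text{Program II:}\qquad \min_{z\in R^m}\ h(z),\qquad\text{where}\quad h(z)=\sum_{j=1}^n x_j(z)-b^Tz .$$

Differentiation gives

$$\nabla h(z)=Cx(z)-b. \tag{2}$$

The following lemma serves for characterization and uniqueness. The existence proof does not need it.

LEMMA 1. *If $Cx(z)=b$, then $h(w)\geqslant h(z)$ for all $w\in R^m$, with equality only if $C^Tw=C^Tz$.*

*Proof.* Put $s_j=c_j^T(w-z)$. Then $b^T(w-z)=\sum_jx_j(z)s_j$, so

$$h(w)-h(z)=\sum_{j=1}^n x_j(z)\,(e^{s_j}-1-s_j).$$

The $j$th term is positive unless $s_j=0$, in which case it vanishes. ∎

THEOREM 1 (Characterization). *Let $u\gg0$. The scaling (1) satisfies $Ca'=b$ if and only if $u$ solves Program I.*

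*Proof.* Put $z_k=\log u_k$. If $Cx(z)=b$, then $z$ minimizes $h$ by Lemma 1. If $z$ minimizes $h$, then $Cx(z)=b$ by (2). ∎

We come to the main theorem.

THEOREM 2 (Existence). *For $a\gg0$ and arbitrary $b$ and $C$, these four statements are equivalent:*

(a) *some $C$-scaling $a'$ of $a$ satisfies $Ca'=b$;*

(b) *the system $Cx=b$ has a solution $x\gg0$;*

(c) *every $\lambda\in R^m$ with $\lambda^TC\geqslant0$ and $\lambda^Tb\leqslant0$ has $\lambda^TC=0$ and $\lambda^Tb=0$;*

(d) *Program I attains its minimum.*

*Proof.* (a) $\Rightarrow$ (b): Take $x=a'$.

(b) $\Rightarrow$ (c): For such $x$ and $\lambda$ we have $0\geqslant\lambda^Tb=(\lambda^TC)x\geqslant0$. Hence $\lambda^Tb=0$, and $x\gg0$ forces $\lambda^TC=0$.

(c) $\Rightarrow$ (d): Index the coordinates of $R^{n+1}$ by $0,\dots,n$, and let

$$L=\{(-b^Tz,\ c_1^Tz,\dots,c_n^Tz):z\in R^m\},\qquad F(t)=t_0+\sum_{j=1}^na_je^{t_j}.$$

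Condition (c) says that the subspace $L$ contains no semipositive vector, and (d) says that $F$ attains its minimum on $L$. The set $S=\{t\in L:F(t)\leqslant F(0)\}$ is closed and nonempty, so it suffices to show that $S$ is bounded. If it is not, there are $t^k\in S$ with $\rho_k=\|t^k\|\to\infty$ and, along a subsequence, $t^k/\rho_k\to d\in L$ with $\|d\|=1$. Then

$$\frac{t_0^k}{\rho_k}+\sum_{j=1}^n\frac{a_j\exp(t_j^k)}{\rho_k}\ \leqslant\ \frac{F(0)}{\rho_k}\ \longrightarrow\ 0. \tag{3}$$

The first term tends to $d_0$ and the others are positive, so $d_0\leqslant0$ and the others stay bounded. If $d_j>0$ for some $j\geqslant1$, the $j$th of them would eventually exceed $a_j\exp(\rho_kd_j/2)/\rho_k$, which tends to infinity. Thus $-d$ is a semipositive vector in $L$, a contradiction.

(d) $\Rightarrow$ (a): At a minimizer $z$ of $h$, (2) gives $Cx(z)=b$. ∎

COROLLARY 1. *Whether the generalized scaling problem is solvable, and whether Program I attains its minimum, do not depend on the choice of $a\gg0$.*

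*Proof.* The vector $a$ does not appear in (b). ∎

Working in $L$ removes the usual preliminaries. Directions $z$ with $C^Tz=0$ and $b^Tz=0$ are sent to the origin, so dependent rows need no attention. Nor is it necessary to check beforehand that $b$ lies in the range of $C$. Stiemke's theorem is the case $b=0$ of (b) $\Leftrightarrow$ (c).

As an illustration, take the second problem of the introduction. Condition (c) says that if $\lambda_i\geqslant\lambda_j$ whenever $A_{ij}>0$, then all these inequalities are equalities. This holds when every arc of the directed graph of $A$ lies on a cycle, because the differences $\lambda_i-\lambda_j$ sum to zero around a cycle. Such a matrix can therefore be scaled so that its row sums equal its column sums.

THEOREM 3 (Uniqueness). *At most one $C$-scaling $a'$ of $a\gg0$ satisfies $Ca'=b$. If $u\gg0$ produces it through (1), then $\bar u\gg0$ also produces it if and only if*

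$$\sum_{i=1}^m C_{ij}\log u_i=\sum_{i=1}^m C_{ij}\log\bar u_i,\qquad j=1,\dots,n.$$

*Proof.* If $Cx(z)=Cx(w)=b$, Lemma 1 gives $h(z)=h(w)$ and then $C^Tz=C^Tw$. Hence $x(z)=x(w)$. The second assertion follows on taking logarithms in (1). ∎

The last theorem contains Farkas' lemma, so we do not assume that lemma. Instead we apply Theorem 2 to a suitable set of columns. The vector $-\mu$ used to select them plays the role of the generic direction of recession of Geyer (2009).

THEOREM 4 (Approximation). *For $a\gg0$ and arbitrary $b$ and $C$, these five statements are equivalent:*

(a) *for each $\varepsilon>0$, some $C$-scaling $a'$ of $a$ has $\|Ca'-b\|_\infty\leqslant\varepsilon$;*

(b1) *for each $\varepsilon>0$, some $x\gg0$ has $\|Cx-b\|_\infty\leqslant\varepsilon$;*

(b2) *the system $Cx=b$ has a solution $x\geqslant0$;*

(c) *every $\lambda\in R^m$ with $\lambda^TC\geqslant0$ has $\lambda^Tb\geqslant0$;*

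(d) *the infimum of Program I is finite.*

*Proof.* (a) $\Rightarrow$ (b1): Take $x=a'$.

(b1) or (b2) $\Rightarrow$ (c): If $\lambda^TC\geqslant0$, $x\geqslant0$, and $\|Cx-b\|_\infty\leqslant\varepsilon$, then $\lambda^Tb\geqslant-\varepsilon\sum_i|\lambda_i|$. Let $\varepsilon\to0$.

(d) $\Rightarrow$ (c): If $\lambda^TC\geqslant0$, then $h(-M\lambda)\leqslant\sum_ja_j+M\lambda^Tb$ for all $M>0$. As $h$ is bounded below, $\lambda^Tb\geqslant0$.

(c) $\Rightarrow$ (a), (b2), and (d): Let $\Lambda=\{\lambda:\lambda^TC\geqslant0,\ \lambda^Tb\leqslant0\}$. This set contains $0$, and by (c) all its members have $\lambda^Tb=0$. Choose $\mu\in\Lambda$ so that $J=\{j:\mu^Tc_j=0\}$ has as few elements as possible.

We claim that $b$ and the columns indexed by $J$ satisfy condition (c) of Theorem 2. Suppose that $\lambda^Tb\leqslant0$ and that $\lambda^Tc_j\geqslant0$ for $j\in J$. For large $M$, the vector $\nu=\lambda+M\mu$ lies in $\Lambda$ and has $\nu^Tc_j>0$ for all $j\notin J$. Hence $\lambda^Tb=\nu^Tb=0$, and the minimality of $J$ gives $\lambda^Tc_j=\nu^Tc_j=0$ for $j\in J$. This proves the claim.

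By Theorem 2 and (2), the function $h_J(w)=\sum_{j\in J}x_j(w)-b^Tw$ has a minimizer $z$, and

$$\sum_{j\in J}x_j(z)\,c_j=b. \tag{4}$$

(If $J$ is empty, the claim forces $b=0$, and any $z$ will do.) Since $h\geqslant h_J\geqslant h_J(z)$, statement (d) holds. As $M\to\infty$, the scalings $x(z-M\mu)$ converge to the vector $x^*\geqslant0$ that agrees with $x(z)$ on $J$ and vanishes elsewhere. By (4), $Cx^*=b$. This gives both (b2) and (a). ∎
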